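# Dominating Manipulation with Partial Orders: Exact Complexity for Borda and a Dichotomy for Pure Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a manipulator who knows only a partial order for each of the other voters, under a polynomial-time computable scoring rule with fixed tie-breaking. A *dominating manipulation* is a vote that never gives her a worse winner than her truthful vote and sometimes gives her a better one. Conitzer, Walsh and Xia showed that deciding whether such a vote exists is NP-hard for Borda with at most four unknown pairs per vote. We determine the complexity for Borda under every such bound: the problem is NP-complete for one unknown pair and $\Sigma_2^p$-complete for two or more. Checking a proposed vote is in P in the first case and DP-complete in the second. With unrestricted partial orders, checking is DP-complete and existence is $\Theta_2^p$-hard for every nonconstant pure scoring rule other than plurality and veto. For $k$-approval on $m$ alternatives with $2\le k\le m-2$, existence is $\Theta_2^p$-complete, even if $k$ grows with $m$.

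## 1 Introduction

Strategic voting cannot be excluded by the choice of a reasonable rule (Gibbard 1973; Satterthwaite 1975), but it may be computationally expensive (Bartholdi, Tovey and Trick 1989). Scoring rules offer no such protection against a single voter who knows all the other votes. Conitzer, Walsh and Xia (2011) therefore considered a manipulator who knows each vote only as a partial order, and who lies only when lying cannot hurt her and may help her. DOMINATION asks whether a given vote is better than another in this sense. DOMINATING MANIPULATION asks whether some vote is better than the truthful one.

Their Theorem 4 states that both problems are NP-hard for Borda with at most four unknown pairs per vote. They remark that hardness extends to a class of scoring rules, and that plurality and veto are tractable. As future work they mention completeness for higher levels of the polynomial hierarchy, and the relationship to the possible winner problem.

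The possible winner problem is now well understood. It is NP-complete for all nonconstant pure scoring rules except plurality and veto (Xia and Conitzer 2011; Betzler and Dorn 2010; Baumeister and Rothe 2012). For Borda it is in P with one unknown pair per vote and NP-complete with two (Dey and Misra 2017). Dey, Misra and Narahari (2018) studied three other notions of manipulation with partial orders, and noted that these have no apparent complexity-theoretic connection to dominating manipulation. Surugue and Destercke (2026) place dominating manipulation in a wider model of uncertainty. To our knowledge, the NP-hardness results of 2011 have remained the best lower bounds for our two problems.

In this paper we settle both problems for Borda, and we identify the tractable pure scoring rules. Table 1 lists the results. Informally, a rule is *rich* if its long vectors are not constant, plurality or veto. It is *graded* if its nonminimal scores split into a higher and a lower group, both polynomially large. It is *almost constant* if all but a bounded number of its scores coincide.

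| Rule | Unknown pairs allowed | DOMINATION | DOMINATING MANIPULATION |
|---|---|---|---|
| Borda | 0 | P | P (known) |
| Borda | 1 | P (Prop. 1) | NP-complete (Thm. 1) |
| Strictly decreasing, e.g. Borda | 2 or more | DP-complete | $\Sigma_2^p$-complete (Thm. 2) |
| Graded | unrestricted | DP-complete | $\Sigma_2^p$-complete (Thm. 2) |
| $k(m)$-approval, $2\le k(m)\le m-2$ | 4 or more | DP-complete | $\Theta_2^p$-complete (Thms. 3, 4) |
| Rich and almost constant | unrestricted | DP-complete | $\Theta_2^p$-complete (Thms. 3, 4) |
| Rich | unrestricted | DP-complete | $\Theta_2^p$-hard (Thm. 3), in $\Sigma_2^p$ |
| Plurality, veto | unrestricted | P (known) | P (known) |

*Table 1: Complexity with partial orders. All DP-completeness results come from Theorem 3.*

Thus Borda resists dominating manipulation with one hidden comparison per vote, although possible winners are then easy to find. With two hidden comparisons, even a SAT oracle does not give a polynomial-time algorithm, unless the polynomial hierarchy collapses.

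## 2 Preliminaries

There are $m$ alternatives, and a *vote* is a linear order on them. A *scoring rule* $r$ specifies for each $m$ an integer vector $s_1\ge\dots\ge s_m$, computable in time polynomial in $m$. A vote $U$ gives $U(c)=s_i$ points to the alternative $c$ in position $i$. The highest total wins, and ties are broken by a fixed *priority* order. A reduction can prescribe this order by naming the alternatives suitably. We identify vectors that differ by a positive affine map.

Borda has vector $(m-1,\dots,0)$, and $k$-approval has $k$ ones followed by zeros. Plurality is $1$-approval and veto is $(m-1)$-approval. We use the following classes of rules.

- **Rich.** A vector is rich if $s_2>s_m$ and $s_1>s_{m-1}$, that is, if it is not constant, plurality or veto. A rule is rich if its vectors are rich for all large $m$.
- **Graded.** There is $\varepsilon>0$ such that, for all large $m$, some $k\ge m^\varepsilon$ satisfies $k+\lceil m^\varepsilon\rceil<m$, $s_k>s_{k+1}$ and $s_{k+\lceil m^\varepsilon\rceil}>s_m$. Rules with strictly decreasing vectors are graded, and graded rules are rich.
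- **Two-valued.** Each vector has at most two distinct values.
- **Almost constant.** For some constant $K$, all but at most $K$ entries of each vector are equal. An example is $(2,1,\dots,1,0)$.
- **Pure.** Each vector arises from the previous one by inserting an entry.

Insertion preserves richness. Deleting an entry from a plurality or veto vector leaves a vector of the same kind or a constant one. So a pure rule that is not rich is the constant rule, plurality or veto, apart from finitely many initial constant vectors, which we disregard.

DP consists of the intersections of an NP language with a coNP language. $\Theta_2^p$ is polynomial time with logarithmically many NP queries, and $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. All reductions are polynomial-time many-one. We use three standard facts.

**(F1)** Given a CNF formula $\psi(x,y)$, it is $\Sigma_2^p$-complete to decide whether $\psi(x,\cdot)$ is unsatisfiable for some $x$ (Stockmeyer 1976; Wrathall 1976).

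**(F2)** Given pairs of CNF formulas $(\varphi_i,\psi_i)$ for $1\le i\le q$, call $i$ *good* if $\varphi_i$ is satisfiable and $\psi_i$ is not. Deciding whether a good index exists is DP-complete for $q=1$ (Papadimitriou and Yannakakis 1984). For unbounded $q$ it is $\Theta_2^p$-hard. Indeed, a $\Theta_2^p$ machine has polynomially many accepting sequences of oracle answers. For each one, let $\varphi_i$ express that all queries answered "yes" are satisfiable, and let $\psi_i$ express that some query answered "no" is satisfiable.

**(F3)** A problem is in $\Theta_2^p$ if it can be decided by polynomially many nonadaptive NP questions, followed by one NP question that depends on their answers. This is the census argument (Hemachandra 1989). Binary search finds the number of positive answers. A last query guesses that many questions with witnesses, together with a witness for the final question.

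## 3 Manipulation with Partial Information

The manipulator has a true order $V$, also written $\succ$, and knows a profile $P_{po}$ of partial orders. An *unknown pair* is an incomparable pair in one of these orders. An *extension* $P$ completes each of them to a vote.

**Definition 1** (Conitzer, Walsh and Xia 2011). A vote $U$ *dominates* a vote $W$ if $r(P\cup\{U\})\succeq r(P\cup\{W\})$ for every extension $P$, with strict preference for at least one. DOMINATION asks this for given $P_{po},V,U,W$. DOMINATING MANIPULATION asks, given $P_{po}$ and $V$, whether some vote dominates $V$.

An extension in which $U$ gives a better winner than $V$ is a *gain* for $U$, and one in which it gives a worse winner is a *loss*. A vote without losses is *safe*. Since extensions can be guessed, DOMINATION is in DP and DOMINATING MANIPULATION is in $\Sigma_2^p$ for every scoring rule.

A lower bound must control all $m!$ votes of the manipulator. We do this once, for all our reductions. Fix a nonconstant scoring vector.

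**Definition 2.** A *layout* consists of the order $V$ and a division of the alternatives into a favorite $h$, *guards*, at least one *switch*, two *anchors* $b_1,b_2$, and at least two *fillers*, one of them called $f^*$. We require the following.

1. In $V$, $h$ is first and every guard precedes every switch.
2. The last three positions of $V$ hold $b_1,b_2,f^*$ if $s_{m-2}=s_{m-1}$, and $b_1,f^*,b_2$ otherwise.
3. Each nonfiller $c$ has a *cap* $\kappa(c)$, which is an entry of the scoring vector. Switches have $\kappa(c)\ge V(c)$, and the other nonfillers have $\kappa(c)=V(c)$.
4. The priority order is $h$, the guards as ordered by $V$, the switches in a specified order, $b_1$, $b_2$, and the fillers.

Condition 2 has two consequences.

**(E1)** Every vote gives some anchor at least its cap. In the first case some anchor is not ranked last, and in the second case $\kappa(b_2)=s_m$.

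**(E2)** Every switch $z$ with $V(z)>s_m$ has $V(z)>V(f^*)$. In the first case $V(f^*)=s_m$, and in the second case $V(f^*)<s_{m-2}\le V(z)$.

**Definition 3.** A *wiring* for a layout is a profile $Q$ of partial orders, together with a reference score $\theta(c)$ for each nonfiller $c$. This is the score of $c$ in a specified extension of $Q$, which may depend on $c$. The *level* $\lambda_P(c)$ is the score of $c$ in the extension $P$ minus $\theta(c)$. We require the following.

- **(W1)** The scores of $h$ and the anchors are the same in all extensions. No switch ever has positive level.
- **(W2)** Each switch has level $0$ in some extension where no guard has positive level.
- **(W3)** Each guard has level $0$ in some extension where all earlier guards have negative level and no guard has positive level.

An extension is *open* if all guards have negative level. The set of switches at level $0$ in an open extension is a *scenario*.

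A vote $U$ is *admissible* if it gives $h$ and the guards exactly their caps, and gives the switches and anchors at most their caps. In particular, $V$ is admissible. A switch or anchor $c$ is *lit* by $U$ if $U(c)=\kappa(c)$. For a scenario $H$ and an admissible $U$, let $w(H,U)$ be the lit member of $H\cup\{b_1,b_2\}$ of highest priority. It exists by (E1).

**Lemma 1.** *From a layout and a wiring $Q$ one can construct in polynomial time a profile $P_{po}$ with the following property. A vote $U$ dominates $V$ if and only if $U$ is admissible and $w(H,U)\succeq w(H,V)$ for every scenario $H$, with strict preference for at least one. The profile consists of $Q$ and orders with at most one unknown pair.*

**Proof.** The profile has two parts.

**First part of the profile.** Add to $Q$ an order whose only unknown pair is $\{h,f^*\}$, placed at two adjacent positions with different scores. Let $\theta(h)$ now be the larger of the two possible scores of $h$. Increase every other reference score by the points its alternative gets in the new order. Then $h$ can be given level $0$ or a negative level without affecting any other level. Let $n$ be the number of orders so far.

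**Second part of the profile.** We adjust scores by cyclic shifts, as is usual in possible winner reductions. For a nonfiller $c$ and $i\ge2$, take a vote with $f^*$ first and $c$ in position $i$. Form its $m$ cyclic shifts, and exchange $c$ and $f^*$ in the unshifted copy. Call this block $B(c,i)$. With $\sigma=\sum_j s_j$, the block gives $\sigma+(s_1-s_i)$ points to $c$, at most $\sigma$ to $f^*$, and $\sigma$ to everyone else.

For each nonfiller $c$, the number $\theta(c)+\kappa(c)$ is a known sum of $n+1$ entries of the vector. Add $B(c,i)$ for each summand $s_i$ with $i\ge2$, and add one further copy of $B(c,m)$. Let $N$ be the total number of blocks, and put
$$T=N\sigma+(n+1)s_1+(s_1-s_m).$$
If the first part is extended to $P$ and the manipulator votes $U$, each nonfiller $c$ has total
$$T+\lambda_P(c)+U(c)-\kappa(c).\tag{1}$$
Each filler has total at most $N\sigma+(n+1)s_1<T$. By (E1) some anchor has total at least $T$. So no alternative with total below $T$ ever wins.

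**Safe votes are admissible.** Let $U$ be safe, and let $c$ be a guard, switch or anchor. By (W1)–(W3), there is an extension in which $c$ and $h$ have level $0$ and no level is positive. There $h$ wins under $V$, so it also wins under $U$. Its total is then at least $T$, which forces $U(h)=s_1=\kappa(h)$. Its total is therefore exactly $T$, and (1) gives $U(c)\le\kappa(c)$.

Now let $g$ be a guard. Take the extension from (W3), with $h$ at negative level. There $g$ wins under $V$. The nonfillers preferred to $g$ are $h$ and the earlier guards. By the previous paragraph, their totals under $U$ are below $T$. Safety forces $g$ to win under $U$, so $U(g)\ge\kappa(g)$. Hence $U$ is admissible.

**Winners under admissible votes.** Under an admissible vote, no switch or anchor has total above $T$. If $h$ or some guard has nonnegative level, the winner is therefore $h$ or a guard. By (1), this winner is the same for all admissible votes. Otherwise the extension is open, with some scenario $H$, and (1) shows that the winner is $w(H,U)$. Every scenario occurs in this way, and the lemma follows. $\square$

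## 4 Manipulation with One Unknown Pair

We begin with the smallest possible amount of hidden information. The upper bound adapts the flow method that Conitzer, Walsh and Xia use for plurality. The argument also covers their results for plurality and veto, which we include for completeness.

**Proposition 1.** *DOMINATION is in P for Borda with at most one unknown pair per vote. For plurality and veto, both problems are in P with arbitrary partial orders.*

**Proof.** In each case, an incomplete order hands one token to any member of a known set. For plurality this set consists of the maximal elements, and for veto of the minimal elements. For Borda it is the unknown pair, whose members are adjacent in both completions. Each score is a constant plus the number of tokens received, or minus that number for veto.

Fix distinct alternatives $a,b$ and the numbers of tokens they receive. Consider the event that $a$ wins under $W$ and $b$ wins under $U$. It amounts to a test on these two numbers, together with an upper bound (for veto, a lower bound) on the tokens of each other alternative. Its feasibility is an integral flow problem with lower and upper capacities. Trying all choices lists every change of winner that can occur, which decides DOMINATION. For plurality and veto there are only $m$ inequivalent votes to try. $\square$

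**Theorem 1.** *DOMINATING MANIPULATION is NP-complete for Borda with at most one unknown pair per vote.*

**Proof.** Membership follows from Proposition 1. For hardness we reduce from MULTICOLORED CLIQUE. We are given a graph whose vertices are split into $k\ge4$ independent classes, and we ask for a clique of size $k$. We may assume that all degrees are at least $2$ and that every two classes are joined by an edge.

We use the bipartite graph from the Hall set reduction of Gaspers et al. (2012). Put $L=\binom k2$. The *resources* are the vertices and $L-k-1$ extra objects. The resources *available* to an edge are its two endpoints and all the extra objects. A set of edges is *matchable* if its members can be assigned distinct available resources.

**Alternatives and preferences.** The guards are the resources. The switches are the edges and one more alternative $a$. With a second filler $f$, let
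$$V=[h\succ\text{resources}\succ\text{edges}\succ a\succ f\succ b_1\succ f^*\succ b_2].$$
The edges joining the same two classes form a *group* and are consecutive in $V$. The cap of an edge is the score that $V$ gives to the first edge of its group. We set $\kappa(a)=V(a)$ and give $a$ the highest priority among the switches.

**The partial orders.** For each edge $e$ and each resource $\rho$ available to it, include an order whose only unknown pair is $\{e,\rho\}$. Say that $e$ *takes* $\rho$ if $\rho$ is ranked above $e$ there. Choose the reference scores so that $\lambda(a)=0$ and
$$\lambda(e)=-\#\{\text{resources taken by }e\},\qquad \lambda(\rho)=\#\{\text{edges taking }\rho\}-2.$$
Condition (W1) is clear. For (W2), let nothing be taken. For (W3), let two edges take $\rho$ and let nothing else be taken.

An extension is open exactly when each resource is taken at most once. So a scenario consists of $a$ and the edges outside some matchable set $M$, and every matchable $M$ occurs.

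**Correctness.** We have $w(H,V)=a$ in every scenario. Let $U$ be admissible, and let $F$ be the set of edges it lights. If $a$ is lit, no winner changes. If $a$ is unlit, then $w(H,U)$ is an edge when $F\not\subseteq M$ and an anchor when $F\subseteq M$. The first is a gain and the second is a loss. By Lemma 1, $U$ dominates $V$ exactly when $a$ is unlit and $F$ is not matchable.

Suppose this holds. Borda scores are distinct, so $F$ contains at most one edge per group, and $|F|\le L$. By Hall's theorem, some nonempty $F'\subseteq F$ with $v$ endpoints satisfies $|F'|\ge v+L-k$. Hence $v\le k$. Also
$$\binom v2-v\ \ge\ |F'|-v\ \ge\ \binom k2-k.$$
The left side is strictly increasing for $v\ge2$, so $v=k$ and $|F'|=L$. Thus $F'$ is the edge set of a $k$-clique.

Conversely, a $k$-clique has one edge in each group. In $V$, exchange each of these edges with the first edge of its group, and exchange $a$ with $f^*$. The resulting vote is admissible and leaves $a$ unlit. Its $L$ lit edges have only $L-1$ available resources, so it dominates $V$. $\square$

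## 5 Manipulation with Partial Orders

With more unknown pairs, the scenarios can be prescribed by an arbitrary satisfiable formula. The partial orders below resemble those in the possible winner reductions of Xia and Conitzer (2011) and Dey and Misra (2017). We connect them in cycles, as in the truth-setting component of the classical reduction to three-dimensional matching (Garey and Johnson 1979).

**Lemma 2.** *There is a polynomial $p$ with the following property. Consider a layout for a rich vector, and a satisfiable CNF formula $\Phi$ with a designated variable $x_z$ for each switch $z$. If there are at least $p(|\Phi|)$ guards, one can construct in polynomial time a wiring whose scenarios are exactly the sets $\{z:x_z=1\}$ given by the satisfying assignments of $\Phi$. Each order has at most two unknown pairs if the vector is strictly decreasing, and at most four if it is two-valued.*

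**Proof.** Delete tautological clauses and repeated literals. Using new variables $e_j$, replace the clauses $C_1,\dots,C_\nu$ by the list
$$C_1\vee e_1,\ \dots,\ C_\nu\vee e_\nu,\ \neg e_1,\ \dots,\ \neg e_\nu.$$
This preserves the satisfying assignments on the old variables. Moreover, each clause in the list is the first false clause under some assignment. For $C_j\vee e_j$, falsify it and make all earlier $e_i$ true. For $\neg e_j$, satisfy $\Phi$ and make $e_j$ the only true new variable.

**Guards.** In the order $V$, the guards are the *cycle guards* defined below, then one guard for each clause in the listed order, and then *spare guards*. Each spare guard gets an order in which it forms the only unknown pair with $f^*$, at adjacent positions with different scores. Unless stated otherwise, the reference score of an alternative is its maximum score.

Call the clause guards and the switches *outputs*. The literals of a clause guard are those of its clause. A switch $z$ has the single literal $\neg x_z$.

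**Variables.** Fix a variable $x$. Let $\ell$ be the larger of $2$ and the number of occurrences of $x$ in outputs. Take $\ell$ slots, indexed modulo $\ell$, and give each occurrence its own slot. If the occurrence in slot $i$ belongs to the output $o$ and is false when $x=\tau$, put $o_i^\tau=o$. Let all remaining $o_i^0,o_i^1$ be fillers, with $o_i^0\ne o_i^1$.

We will construct cycle guards and orders for $x$, with two *proper states* $\tau\in\{0,1\}$, such that the following hold.

- **(a)** All cycle guards of $x$ have negative level if and only if the orders are in a proper state.
- **(b)** In state $\tau$, the orders of slot $i$ give $o_i^\tau$ the most points they can, and give $o_i^{1-\tau}$ fewer than the most they can.
- **(c)** Each cycle guard of $x$ can have level $0$ while the other cycle guards of $x$ have negative level.

In the orders of slot $i$, only the scores of $o_i^0$, $o_i^1$ and cycle guards of $x$ will vary.

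**Case 1: the vector has at least three values.** Let $\alpha>\beta>\gamma$ be consecutive values, with $\beta$ in positions $j+1,\dots,j+u$. Define a partial order $O(d;y,o)$ as follows. The alternatives other than $d$ form a chain, in which $y$ is $j$th and $o$ is $(j+u)$th. The alternative $d$ is below everything before $y$ and above everything after $o$. It is incomparable with the $u+1$ alternatives from $y$ to $o$. For a strictly decreasing vector, this leaves two unknown pairs. There are three possible score patterns.

| | $d$ | $y$ | $o$ |
|---|---|---|---|
| off | $\alpha$ | $\beta$ | $\gamma$ |
| half | $\beta$ | $\alpha$ | $\gamma$ |
| on | $\gamma$ | $\alpha$ | $\beta$ |

The alternatives between $y$ and $o$ in the chain always get $\beta$, so no other score varies.

For slot $i$, introduce cycle guards $d_i,y_i$ and the orders
$$O_i^1=O(d_i;y_i,o_i^1),\qquad O_i^0=O(d_i;y_{i+1},o_i^0).$$
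Let $\theta(d_i)$ be the score of $d_i$ when one of its orders is half and the other is off. Then $d_i$ has negative level exactly when one of its orders is on or both are half. The guard $y_i$ has negative level exactly when at least one of $O_i^1,O_{i-1}^0$ is off. In proper state $\tau$, all $O_i^\tau$ are on and all $O_i^{1-\tau}$ are off. This gives (b) and the "if" part of (a).

Suppose all these guards have negative level. Each order belongs to exactly one $y_i$, so at most $\ell$ orders are not off. Each $d_i$ needs at least one such order. Hence each $d_i$ has exactly one, and that order is on. If $O_i^1$ is on, then $O_{i-1}^0$ is off, so $O_{i-1}^1$ is on. Going around the cycle shows that the state is proper, which proves (a).

For (c), start from a proper state. To bring $d_i$ to level $0$, change its order that is on to half. To bring $y_i$ to level $0$, change its order that is off to half. Neither change raises another cycle guard.

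**Case 2: the vector is $k$-approval with $2\le k\le m-2$.** For slot $i$, introduce one cycle guard $y_i$ and one order. In this order, positions $k-1,\dots,k+2$ are shared by two mutually incomparable chains: $y_i$ above $o_i^1$, and $y_{i+1}$ above $o_i^0$. All other positions are fixed, so there are four unknown pairs. Among these four alternatives, the approved pair is
$$\{y_i,o_i^1\},\qquad\{y_{i+1},o_i^0\},\qquad\text{or}\qquad\{y_i,y_{i+1}\}.$$
In proper state $1$ all orders use the first pair, and in proper state $0$ all use the second. This gives (b) and the "if" part of (a).

A guard $y_i$ has negative level exactly when one of its two orders disapproves it. Each order disapproves at most one of its two guards. If all $\ell$ guards have negative level, then each order disapproves exactly one, and each guard is disapproved in exactly one of its orders. If order $i$ disapproves $y_{i+1}$, then order $i+1$ must disapprove $y_{i+2}$. So the state is proper, which proves (a). For (c), start from a proper state and change the order of $y_i$ that disapproves it to the third pair.

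**Verification.** Proper states for all variables describe an assignment. By (b), an output then has level $0$ exactly when all its literals are false. By (a), the open extensions are those that describe a satisfying assignment and put the spare guards at negative level. So the scenarios are as claimed.

Condition (W1) is clear, and only cycle guards can have positive level. For (W2), use any assignment with $x_z=1$. For (W3) there are three cases.

- For a cycle guard, use (c), with all other variables in proper states.
- For a clause guard, use an assignment under which its clause is the first false one.
- For a spare guard, use a satisfying assignment, with only this spare guard at level $0$.

The number of cycle and clause guards is polynomial in $|\Phi|$ and does not depend on $m$. $\square$

We apply Lemma 2 to nonempty families of sets described by a polynomial-size circuit with existentially quantified inputs. The usual encoding of circuits in CNF supplies $\Phi$. Our main theorem follows by letting the manipulator's vote choose a truth assignment.

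**Theorem 2.** *DOMINATING MANIPULATION with partial orders is $\Sigma_2^p$-complete for every graded scoring rule. For Borda, and for every other rule with strictly decreasing vectors, this holds with at most two unknown pairs per vote.*

**Proof.** We reduce from (F1). Let $\psi(x,y)$ be given, with $x=(x_1,\dots,x_q)$ and $q\ge1$.

**Switches and scenarios.** The switches are $a$ and $z_i^0,z_i^1$ for $i\le q$. The scenarios are:

1. $\{a,z_i^0,z_i^1\}$, for each $i\le q$;
2. $\{a\}\cup\{z_i^{1-x_i}:i\le q\}$, for each $x$ such that $\psi(x,\cdot)$ is satisfiable.

Let $\Phi$ describe this family.

**Alternatives and preferences.** Choose $m$, polynomial in the input size, so that the definition of a graded rule applies and $m^\varepsilon\ge p(|\Phi|)+q+4$. Take $k$ from that definition. The vector has at least three values, so it is rich. Also $k+q+1\le m-4$ and $s_{k+q+1}>s_m$. The order $V$ begins as follows.

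| Position | $1$ | $2,\dots,k-q$ | $k-q+i$ | $k+i$ | $k+q+1$ |
|---|---|---|---|---|---|
| Alternative | $h$ | guards | $z_i^1$ | $z_i^0$ | $a$ |

Fillers occupy positions $k+q+2,\dots,m-3$, and the last three positions are as in Definition 2. Set $\kappa(z_i^0)=\kappa(z_i^1)=s_{k-q+i}$ and $\kappa(a)=V(a)$. Give $a$ the highest priority among the switches. Now apply Lemmas 2 and 1.

**Correctness.** We have $w(H,V)=a$ in every scenario. The manipulator prefers every $z_i^\tau$ to $a$, and prefers $a$ to the anchors. So $U$ dominates $V$ if and only if it is admissible, leaves $a$ unlit, and lights some $z_i^\tau$ in every scenario.

Suppose $U$ does this. Exactly $k$ positions have score at least $s_k$, and $h$ and the guards occupy $k-q$ of them. Every lit $z_i^\tau$ needs such a position, so at most $q$ are lit. The scenarios of type 1 require one from each pair. Hence the lit switches are $\{z_i^{x_i^*}:i\le q\}$ for some $x^*\in\{0,1\}^q$. This set is disjoint from $\{z_i^{1-x_i}:i\le q\}$ exactly when $x=x^*$. So $x^*$ has no scenario of type 2, which means that $\psi(x^*,\cdot)$ is unsatisfiable.

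Conversely, suppose $\psi(x^*,\cdot)$ is unsatisfiable. In $V$, exchange $z_i^1$ and $z_i^0$ whenever $x_i^*=0$, and exchange $a$ with $f^*$. By (E2), $a$ becomes unlit. The vote is admissible, and its lit switches are $\{z_i^{x_i^*}:i\le q\}$. This set meets every scenario, so the vote dominates $V$. $\square$

For a rich rule that is not graded, the manipulator may be unable to encode a whole assignment. She can still choose one of polynomially many tests.

**Theorem 3.** *For every rich scoring rule, DOMINATION with partial orders is DP-complete and DOMINATING MANIPULATION is $\Theta_2^p$-hard. Two unknown pairs per vote suffice if the vectors are strictly decreasing, and four suffice if the rule is two-valued.*

**Proof.** We reduce from (F2).

**Alternatives and preferences.** Use $A$ guards, where $A$ is fixed below, switches $a,z_1,\dots,z_q$, and a second filler $f$. Thus $m=A+q+6$. Let
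$$V=[h\succ f\succ\text{guards}\succ a\succ z_1\succ\dots\succ z_q\succ\cdots],$$
with the last three positions as in Definition 2. Set $\kappa(a)=V(a)$ and $\kappa(z_i)=s_2$. Give $a$ the lowest priority among the switches.

An admissible vote $U$ *toggles* $z_i$ if $z_i$ is lit by exactly one of $U$ and $V$. If $V$ does not light $z_i$, let $U_i$ be $V$ with $z_i$ and $f$ exchanged. Otherwise $V(z_i)=s_2>s_m$, and we let $U_i$ be $V$ with $z_i$ and $f^*$ exchanged. In both cases $U_i$ is admissible and toggles $z_i$, using (E2) in the second case. No other nonfiller moves.

**Scenarios.** We always include $\{a\}$. For each $i$ we include further scenarios according to the following table. The arrows show the change from $w(H,V)$ to $w(H,U)$ when $U$ toggles $z_i$ and lights $a$.

| $z_i$ under $V$ | Included if $\varphi_i$ is satisfiable | Included if $\psi_i$ is satisfiable |
|---|---|---|
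| unlit | $\{z_i\}$: $\ b_1\to z_i$ | $\{a,z_i\}$: $\ a\to z_i$ |
| lit | $\{a,z_i\}$: $\ z_i\to a$ | $\{z_i\}$: $\ z_i\to$ an anchor |

The changes in the $\varphi_i$ column are gains, and those in the $\psi_i$ column are losses.

Which row applies depends on $m$. However, one polynomial in the input size bounds the size of the describing formula $\Phi$ for all choices of rows. So we can first fix a polynomially bounded $A$ that is at least $p(|\Phi|)$ for every choice and makes the vector rich. We then determine the rows and apply Lemmas 2 and 1.

**Correctness.** If $i$ is good, then $U_i$ has a gain and no loss, so it dominates $V$.

Conversely, let $U$ dominate $V$. It is admissible, and the scenario $\{a\}$ forces it to light $a$. If $z_i$ is not toggled, then in a scenario containing $z_i$ the winner either stays the same or changes from $b_1$ to $b_2$. Neither is a gain. So a gain occurs in a scenario containing a toggled $z_i$. By the table, $\varphi_i$ is satisfiable. Since $U$ has no loss, $\psi_i$ is unsatisfiable. Thus $i$ is good, which proves $\Theta_2^p$-hardness.

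For $q=1$, we have shown that $U_1$ dominates $V$ exactly when the index $1$ is good. Hence DOMINATION is DP-hard. $\square$

We next show that Theorem 3 is tight for two families of rules. One of them contains $\lfloor m/2\rfloor$-approval, where the manipulator has exponentially many inequivalent votes.

**Theorem 4.** *DOMINATING MANIPULATION with partial orders is in $\Theta_2^p$ for every almost constant rule and every two-valued rule. If the rule is also rich, the problem is $\Theta_2^p$-complete.*

**Proof.** Hardness is Theorem 3. An almost constant rule has $O(m^K)$ inequivalent votes. Ask for each whether it has a loss, and then ask whether some vote without a loss has a gain. By (F3), the problem is in $\Theta_2^p$.

Now consider an approval vector. For an extension $P$, let $x_P(c)$ be the total of $c$ in $P\cup\{V\}$ plus a bonus in $[0,1)$ that increases strictly with priority. Let $D$ be a set of alternatives approved by $V$, and let $R$ be a set of alternatives not approved by $V$. Put $\delta=\mathbf 1_R-\mathbf 1_D$. The winner under $(D,R)$ is the unique maximizer of $x_P+\delta$. Votes correspond to the pairs with $|D|=|R|$, but safety makes sense for all pairs.

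**The questions.** For all $a\succ b$ and $j\in\{-2,\dots,2\}$, ask two NP questions.

- $\mathrm{Ask}_1(a,b,j)$: is there an extension with truthful winner $a$ in which $x_P(b)+j>x_P(a)$?
- $\mathrm{Ask}_2(a,b,j)$: is there an extension with truthful winner $a$ in which $x_P(b)+j$ exceeds $x_P(a)-1$ and exceeds $x_P(g)$ for every $g\succ a$?

Let $|D|=|R|\ge1$, and let $d$ be the most preferred member of $D$. Call $(D,R)$ *certified* if

1. $\mathrm{Ask}_1(a,b,\delta(b)-\delta(a))$ has answer "no" whenever $a\ne d$ and $a\succ b$, and
2. $\mathrm{Ask}_2(d,b,\delta(b))$ has answer "no" whenever $d\succ b$.

**Certified pairs are safe.** If the truthful winner is $a\ne d$, condition 1 says that no worse alternative beats $a$. Next, $\delta(d)=-1$ and $\delta(g)=0$ for all $g\succ d$. So condition 2 says exactly that there is no loss in an extension with truthful winner $d$.

**A smallest dominating pair is certified.** Let $(D,R)$ be a dominating vote with $|D|$ minimum, and let $e$ be the least preferred member of $R$.

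First, $(D\setminus\{d\},R)$ is safe. Restoring the point of $d$ either keeps the winner or makes $d$ win. The latter is impossible when the truthful winner $a$ is preferred to $d$, because then $a$ and $d$ both have their truthful scores.

Second, $(D\setminus\{d\},R\setminus\{e\})$ is safe. Removing the point of $e$ matters only in extensions where $e$ was winning. There, safety gives $e\succeq a$ for the truthful winner $a$. So $a$ is not approved by $V$ and has at least its truthful score. The new winner is therefore $a$ or a member of $R\setminus\{e\}$, and all such members are preferred to $e$.

This last pair is a vote, so by minimality it has no gain. Hence it never changes the truthful winner. Returning from it to $(D,R)$ only lowers $d$ and raises $e$. If the truthful winner is $a\ne d$, then only $e$ can beat $a$ under $(D,R)$, and in that case $e$ wins. Safety excludes this when $a\succ e$, which proves condition 1. Condition 2 follows directly from safety.

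Thus a dominating manipulation exists if and only if some certified pair has a gain. Given the answers above, this is an NP question, and (F3) completes the proof. $\square$

With complete information, Borda manipulation by one voter is in P (Bartholdi, Tovey and Trick 1989). Together with this fact, our results give two classifications.

**Corollary 1.** *Consider Borda with at most $t$ unknown pairs per vote. DOMINATING MANIPULATION is in P for $t=0$, NP-complete for $t=1$, and $\Sigma_2^p$-complete for every $t\ge2$. DOMINATION is in P for $t\le1$ and DP-complete for every $t\ge2$.*

**Corollary 2.** *Let $r$ be a pure scoring rule, and allow arbitrary partial orders. If $r$ is constant, plurality or veto, both problems are in P. Otherwise DOMINATION is DP-complete and DOMINATING MANIPULATION is $\Theta_2^p$-hard.*

So, assuming P $\ne$ NP, dominating manipulation is tractable for exactly the same pure scoring rules as the possible winner problem.

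## 6 Future Work

We have not determined the exact class of DOMINATING MANIPULATION for every rich rule. For example, for the vector $(2,1,\dots,1,0,\dots,0)$ with about equally many ones and zeros, we show only $\Theta_2^p$-hardness and membership in $\Sigma_2^p$. It would also be useful to know the exact complexity for Copeland, maximin and voting trees. Lemma 1 relies on adding scores, so these rules need another way of restricting the manipulator's safe votes.
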